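# A sharp threshold between contraction and chaos in the projection neural network for $\ell_1$-regularized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection neural network of Mohammadi, Atashin and Tamburri solves $\ell_1$-regularized logistic regression from every initial value. This paper determines how strongly its state can depend on that value. If the loss has curvature at most $\beta$, the worst-case amplification of an initial perturbation in time $t$ is exactly $1$ for $\beta\le4$, and exactly $\exp\big(t(\beta-4)^2/(8\beta-16)\big)$ for $\beta>4$. In the second case the sensitivity of the final solution is unbounded over data sets. With a ridge term $\mu$, the threshold becomes $\sqrt\beta-\sqrt\mu=2$. Anywhere above it, a sinusoidal sweep of the regularization parameter on a suitable fixed data set makes the period map approximate any prescribed smooth map. The network can then be chaotic on an open set of initial values, even when the problem is strongly convex at every instant.

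**Index Terms:** logistic regression, projection neural network, proximal gradient dynamics, contraction, chaos.

## I. Introduction

Given a feature matrix $X\in\mathbb R^{n\times d}$ with rows $X_j$ and labels $y\in\{0,1\}^n$, sparse logistic regression solves

$$\min_w\ L(w)+\lambda\|w\|_1,\qquad L(w)=\frac1n\sum_{j=1}^n\ell(a_j^\top w)+\frac\mu2\|w\|^2, \tag{1}$$

where $\ell(s)=\ln(1+e^s)$ and $a_j=(1-2y_j)X_j^\top$. The usual problem has $\mu=0$, and $\mu>0$ gives the elastic net. For $\mu=0$, Mohammadi et al. [1] proposed the network

$$\dot w=-\nabla L(w)-P_\Omega\big(w-\nabla L(w)\big),\qquad \Omega=[-\lambda,\lambda]^d, \tag{2}$$

written here with unit time constant. They emphasize that its convergence does not rely on the initial value, that it suits real-time hardware, and that it closely resembles the unregularized gradient flow.

The gradient flow of a convex function never increases the distance between two trajectories, even when the function changes over time. Does (2) inherit this property? If not, by how much can it fail, and does the network still settle down when $\lambda$ is swept while it runs?

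System (2) is an instance of the proximal gradient dynamics, with the unusual feature that the step inside the projection equals one whatever the data. Suppose that $\mu I\preceq\nabla^2L\preceq\beta I$. Trajectories converge for every $\beta$ [2], and the objective decreases along them [3]. Less is known about pairs of trajectories. For $\mu>0$ and $\beta<2$, the system contracts at rate $1-\max(|1-\mu|,|1-\beta|)$ [4], [5]. Known composition rules for averaged operators give nonexpansiveness up to $\beta=4$ [2], [6]. For quadratic losses, weighted norms remove the restriction on $\beta$ [5], [7]. To our knowledge, it was not known whether a restriction is necessary for the logistic loss.

Related instabilities occur elsewhere. Multipliers that certify stability need not certify incremental stability [8]. Nesterov's method is exponentially unstable for general convex losses, although not for quadratics [9]. Gradient descent on periodically changing losses can be chaotic when its steps are too large [10], whereas (2) involves no discretization. Recurrent networks with freely chosen weights approximate arbitrary dynamics [11], whereas the weights of (2) come from a single convex loss. Our proofs borrow two classical ideas: destabilization by fast switching [12], and approximation by sums of sigmoids [13].

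The contributions are the following.

- We find the exact worst-case Lipschitz constant of the time-$t$ map for all $\mu$, $\beta$ and $t$ (Theorem 8). It exceeds one precisely when $\sqrt\beta-\sqrt\mu>2$. For the network of [1], the threshold is $\|X\|_2^2=16n$.
- For $\mu=0$, the returned solution is a $1$-Lipschitz function of the initial value up to the threshold. Above it, no Lipschitz bound holds uniformly over data sets (Theorem 9).
- Above the threshold, the period maps under a sinusoidal $\lambda$ approximate every smooth map (Theorem 10). Hence no choice of metric can extend the contraction theory beyond the threshold.

Section II introduces the model and a switched idealization of it. Section III proves the theorems, Section IV gives examples, and Section V concludes.

## II. The Neurodynamic Model

### A. Basic model

Fix $0\le\mu<\beta$. A data set is *admissible* if $\mu+\|X\|_2^2/(4n)\le\beta$. The left-hand side is the exact Lipschitz constant of $\nabla L$. Write $\sigma=\ell'$ for the sigmoid and $S_\lambda=\mathrm{Id}-P_\Omega$ for soft thresholding. We study

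$$\dot w=-w+S_{\lambda(t)}\big(w-\nabla L(w)\big),\qquad \lambda(t)=\lambda_0\big(1+\epsilon\cos(2\pi t/T)\big), \tag{3}$$

with $\lambda_0>0$ and $0\le\epsilon<1$. The case $\epsilon=0$ is (2). The map $w(0)\mapsto w(t)$ is denoted by $\Phi_t$.

Put $m=(\beta+\mu)/2$ and $r=(\beta-\mu)/2$, and define

$$\rho=\max_{0\le c\le1}\big[-1+rc-(m-1)c^2\big]=\begin{cases}-\mu,&\beta+3\mu\le4,\\[1mm] \dfrac{(\beta-\mu)^2}{8(\beta+\mu-2)}-1,&\beta+3\mu>4.\end{cases} \tag{4}$$

In the second case $\rho$ has the sign of

$$\big((\sqrt\beta-\sqrt\mu)^2-4\big)\big((\sqrt\beta+\sqrt\mu)^2-4\big),$$

and the second factor is positive. Therefore $\rho>0$ if and only if $\sqrt\beta-\sqrt\mu>2$.

The quadratic in (4) arises as follows. Let $D$ be an orthogonal projection, let $\mu I\preceq H\preceq\beta I$, and let $\|x\|=1$. Since $\|H-mI\|\le r$,

$$-x^\top(I-D+DH)x\le-1+r\|Dx\|-(m-1)\|Dx\|^2. \tag{5}$$

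### B. Switched model

Call neuron $i$ *idle* if $|w_i-\nabla_iL|\le\lambda$, so that $\dot w_i=-w_i$. Call it *saturated* if $w_i-\nabla_iL\ge\lambda$, so that $\dot w_i=-\nabla_iL-\lambda$. In the following idealization, we choose freely which neurons are saturated and which samples are present.

**Definition 1.** A *term* on $\mathbb R^q$ is a function of one of two kinds:

- $\phi(x)=\frac12(a^\top x)^2$, with *curvature matrix* $C_\phi=aa^\top$;
- $\phi(x)=\gamma\,\ell(a^\top x+c)$ with rational $\gamma>0$, with $C_\phi=\gamma aa^\top/4$.

A *switched model* consists of finitely many terms $\phi_j$ with

$$\mu I+\sum_jC_{\phi_j}\prec\beta I, \tag{6}$$

together with a *schedule* on $[0,T]$. A schedule is a piecewise constant diagonal $0$–$1$ matrix $D(t)$ and a piecewise constant index set $J(t)$. The dynamics is

$$\dot x=-(I-D(t))x-D(t)h(t,x),\qquad h(t,x)=\mu x+\sum_{j\in J(t)}\nabla\phi_j(x). \tag{7}$$

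**Remark 2.** An idle neuron acts on the others and feels no reaction. For example, take $\mu=0$, $D=\operatorname{diag}(0,1)$ and the term $\frac12(Kx_1-x_2)^2$. Then $\dot x_1=-x_1$ and $\dot x_2=Kx_1-x_2$. Rapidly exchanging the roles of the two neurons gives growth at rate $K/2-1$. The next section makes this mechanism optimal, and then shows that a fixed data set can perform the switching by itself.

## III. Sensitivity Analysis

We begin with a definition and four lemmas, and then state the main results.

**Definition 3.** For a map $\Psi$, let $\|\Psi\|_R$ be the sum of its supremum norm and its Lipschitz constant on the Euclidean ball of radius $R$ about the origin.

**Lemma 4** ([13]). *Finite sums $\sum_lb_l\,\sigma(\alpha_l^\top\xi+c_l)$ approximate every continuous map uniformly on compact sets, and every $C^1$ map in the norm $\|\cdot\|_R$.*

**Lemma 5.** *Let $\rho'<\rho$. There are quadratic terms satisfying (6), a unit vector $z$, a number $\hat\rho>\rho'$ and a matrix $A$ such that:*

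1. *$Az=\hat\rho z$, and $e^{-\hat\rho t}e^{tA}\to zz^\top$ as $t\to\infty$;*
2. *for every $t>0$, the matrix $e^{tA}$ is a limit of time-$t$ maps of schedules for these terms.*

*Proof.* Choose $\beta'\in(\mu,\beta)$ and a rational $c\in(0,1)$ such that

$$\hat\rho:=-1+r'c-(m'-1)c^2>\rho',\qquad m'=\tfrac12(\beta'+\mu),\quad r'=\tfrac12(\beta'-\mu).$$

Choose a positive integer $M$ for which $c^2M$ and $(1-c)M/2$ are integers. Let $\mathcal A$ and $\mathcal B$ be the families of all subsets of $\{1,\dots,M\}$ of these two sizes, respectively. Neurons will be indexed by $\mathcal A$ and terms by $\mathcal B$.

Let $z\in\mathbb R^{\mathcal A}$ and $z'\in\mathbb R^{\mathcal B}$ be the positive constant unit vectors. Let $D_i$ and $E_i$ be the coordinate projections, in these two spaces, onto the subsets that contain $i$. Then

$$\frac1M\sum_iD_i=c^2I,\qquad \frac1M\sum_iE_i=\frac{1-c}2I.$$

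The vectors $f_i=D_iz/c$ and $f_i'=z'-2E_iz'$ have unit length, and their means are $cz$ and $cz'$. By symmetry, all inner products between distinct members of one family are equal. Their common value is determined by the length $c$ of the mean, so the two families have the same Gram matrix.

Hence there is a partial isometry $W$ with $Wf_i=f_i'$ and $W^\top f_i'=f_i$. Averaging gives $Wz=z'$ and $W^\top z'=z$.

Take one quadratic term for each row of $\sqrt{2r'}\,W$. Their total curvature is $2r'W^\top W\preceq(\beta'-\mu)I$. In phase $i$, use the matrix $D_i$ and the terms whose index contains $i$. The Hessian in this phase is $H_i=\mu I+2r'W^\top E_iW$, and

$$H_iz=m'z-r'f_i,\qquad D_iH_iz=(m'c-r')f_i.$$

Thus $\bar A=-\frac1M\sum_i(I-D_i+D_iH_i)$ satisfies $\bar Az=\hat\rho z$.

For any unit vector $x$, the mean of $\|D_ix\|^2$ is $c^2$, so the mean of $\|D_ix\|$ is at most $c$. By (5) with $\beta'$ in place of $\beta$, we get $x^\top\bar Ax\le\hat\rho$. Therefore $z$ is a top eigenvector of $\bar A+\bar A^\top$. It follows that $\bar A^\top z=\hat\rho z$, so $z^\perp$ is invariant under $\bar A$.

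Finally, add quadratic terms of total curvature $\theta(I-zz^\top)$, with $0<\theta<\beta-\beta'$, and use them in every phase. Condition (6) holds, and the mean matrix becomes $A=\bar A-\theta c^2(I-zz^\top)$. On $z^\perp$ its quadratic form is at most $(\hat\rho-\theta c^2)\|x\|^2$, which proves the first claim. The second follows from the Lie product formula, by cycling rapidly through the phases. ∎

The next lemma restores the threshold and allows for errors.

**Lemma 6.** *Fix a switched model with time-$T$ map $\Psi$, and let $R>0$. There are constants $R',B,C,\chi_0>0$ with the following property. Let $\lambda(t)\ge B$, and let $0\preceq\Lambda\preceq\beta I$ be diagonal, of any dimension. Consider*

$$\begin{aligned}\dot x&=-x-BD\mathbf 1+S_\lambda\big(x-h(t,x)+(B+\lambda)D\mathbf 1+e_1\big)+e_2,\\ \dot x'&=-\Lambda x'+e_3,\end{aligned} \tag{8}$$

*where $e=(e_1,e_2,e_3)$ depends on $(t,x,x')$ and $\chi:=\int_0^T\|e(t,\cdot)\|_{R'}\,dt\le\chi_0$. Then solutions starting in the ball of radius $R$ stay in the ball of radius $R'$. The time-$T$ map is within $C\chi$ of $(\Psi(x),e^{-\Lambda T}x')$ in $\|\cdot\|_R$.*

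*Proof.* Let $V$ be the vector field formed by (7) and $\dot x'=-\Lambda x'$. Its Jacobian is bounded and Lipschitz, with constants independent of $\Lambda$ and its dimension. Choose $R'$ so that the trajectories of $V$ from the ball of radius $R$ stay in the ball of radius $R'-1$. Set

$$B=1+\sup\{\|x-h(t,x)\|:\ 0\le t\le T,\ \|x\|\le R'\}.$$

At times when $\|e\|_{R'}<1$, the $i$th argument of $S_\lambda$ exceeds $\lambda$ if $D_{ii}=1$, and lies in $(-\lambda,\lambda)$ if $D_{ii}=0$. This holds throughout the ball of radius $R'$, so the field (8) equals $V+(De_1+e_2,e_3)$ there. At other times it differs from $V$ by $O(1+\|e\|_{R'})$ in $\|\cdot\|_{R'}$, because $S_\lambda$ is $1$-Lipschitz. In both cases the difference is $O(\|e\|_{R'})$.

Grönwall's inequality now shows that corresponding trajectories stay within $O(\chi)$ of each other. For small $\chi_0$ they therefore remain in the ball.

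Take two initial values. Let $\Delta$ and $\Delta_0$ be the differences of their trajectories under (8) and under $V$. Both are $O(\|\Delta(0)\|)$. The averages of the Jacobian of $V$ over the two connecting segments differ by $O(\chi)$. Hence

$$\|\dot\Delta-\dot\Delta_0\|\le O(1)\|\Delta-\Delta_0\|+O(\chi+\|e\|_{R'})\|\Delta(0)\|.$$

A second application of Grönwall's inequality gives the Lipschitz estimate. ∎

We now show that every switched model occurs inside the actual network.

**Lemma 7.** *Let $\Psi$ be the time-$T$ map of a switched model. Let $R,\eta>0$ and $\epsilon\in[0,1)$. There are an admissible data set, numbers $\lambda_0,s>0$, points $w^{\rm in},w^{\rm out}$ and a diagonal matrix $\Lambda\succeq mI$ such that*

$$(x,x')\longmapsto\frac{\Phi_T\big(w^{\rm in}+s(x,x')\big)-w^{\rm out}}s$$

*is within $\eta$ of $(\Psi(x),e^{-\Lambda T}x')$ in $\|\cdot\|_R$. If $\epsilon>0$, then $w^{\rm out}=w^{\rm in}$.*

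*Proof.* Take the constants of Lemma 6, and fix $\lambda_0\ge B/(1-\epsilon)$. We construct a loss and a reference curve $\bar w(t)$ such that $(x,x')=w-\bar w(t)$ obeys (8), with $\chi$ arbitrarily small and $\|e_3\|\le1$. The parameters of each step are fixed before the next step begins.

The first $q$ neurons are denoted by $u$, and the others are called auxiliary. We compute as if each auxiliary neuron obeyed $\dot w_i=-\nabla_iL-\lambda$. This agrees with (3) whenever $w_i+\dot w_i\ge0$. By (8), it suffices that

$$\bar w_i+\dot{\bar w}_i\ge(1+\beta)R'+1. \tag{9}$$

The curvature matrix of an intermediate loss means the Hessian of its quadratic part plus the curvature matrices of its logistic terms. We keep it strictly below $\beta I$.

*Step 1: smoothing the schedule.* We approximate $h$ by

$$\tilde h(t,x)=\mu x+\sum_j\gamma_ja_j\,\sigma\big(a_j^\top x+o_j(t)\big)-b^0(t),$$

where $o_j$ and $b^0$ are smooth and $T$-periodic. The approximation is indexed by an integer $\nu\to\infty$.

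For a logistic term, keep $\gamma_j$ and $a_j$. Let $o_j(t)$ tend to $c_j$ when $j\in J(t)$, and to $-\infty$ otherwise.

For a quadratic term $\frac12(a^\top x)^2$, take $\gamma_j=\nu^2$ and $a_j=2a/\nu$. Let $o_j(t)$ tend to $0$ or $-\infty$ in the same way, and include $\gamma_ja_j\sigma(o_j(t))$ in $b^0(t)$. The resulting summand vanishes at $x=0$ and has Jacobian $4aa^\top\sigma'(a_j^\top x+o_j)$. Its curvature matrix is still $aa^\top$.

Thus $\|\tilde h(t,\cdot)\|_{R'}$ is bounded uniformly in $t$ and $\nu$, and $\|\tilde h-h\|_{R'}\to0$ for almost every $t$. Likewise, approximate $D$ almost everywhere by smooth periodic diagonal matrices $0\preceq\tilde D\preceq I$. By dominated convergence, replacing $h,D$ by $\tilde h,\tilde D$ in (8) contributes arbitrarily little to $\chi$.

Let $\bar u$ be the periodic solution of

$$\dot{\bar u}=-\bar u+B\tilde D\mathbf 1. \tag{10}$$

*Step 2: producing the offsets.* Add a neuron $v_0$ and one neuron $v_j$ for each term. Consider the loss

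$$L_2(u,v)=\frac\mu2\|u\|^2+\frac m2\|v\|^2+\sum_j\gamma_j\,\ell\big(a_j^\top u+\delta(v_j-v_0)\big).$$

For small $\delta>0$, its curvature matrix is below $\beta I$ by (6). Set

$$\bar v_j=\bar v_0+(o_j-a_j^\top\bar u)/\delta,$$

with a constant $\bar v_0$ large enough for (9).

Temporarily allow an external input, replacing the gradient by $\nabla L_2-b(t)$, where

$$b_u=b^0+(\mu-1)\bar u+(B+\lambda)\tilde D\mathbf 1,\qquad b_v=\dot{\bar v}+m\bar v+\lambda\mathbf 1.$$

With $x=u-\bar u$ and $\tilde v=v-\bar v$, substitution gives

$$\begin{aligned}u-\nabla_uL_2+b_u&=x-\tilde h(t,x)+(B+\lambda)\tilde D\mathbf 1+O(\delta),\\ \dot{\tilde v}&=-m\tilde v+O(\delta).\end{aligned}$$

The errors are measured in $\|\cdot\|_{R'}$ and are uniform in $t$. Together with (10), these equations have the form (8).

*Step 3: producing the input.* Add three groups of clock neurons $p^1,p^2,p^3\in\mathbb R^N$, with loss

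$$\sum_{i=1}^3\Big(\frac{\kappa_i}2\|p^i\|^2-(\lambda_0+\kappa_i\pi_i)\mathbf 1^\top p^i\Big).$$

Here $\kappa_1=\kappa_3=m<\kappa_2<\beta$ and $\pi_1=\pi_2=\pi_3-1$. With $\omega=2\pi/T$, each neuron of group $i$ obeys

$$\dot p=-\kappa_i(p-\pi_i)-\lambda_0\epsilon\cos\omega t.$$

If $\epsilon>0$, use the periodic solutions as references:

$$\bar p_i(t)=\pi_i-\lambda_0\epsilon\,\frac{\kappa_i\cos\omega t+\omega\sin\omega t}{\kappa_i^2+\omega^2}.$$

If $\epsilon=0$, use $\bar p(t)=(\pi_1,\pi_2+e^{-\kappa_2t},\pi_3)$. Take $\pi_1$ large enough for (9).

The curve $\bar p$ is injective on $\mathbb R/T\mathbb Z$ in the first case, and on $[0,T]$ in the second. So $b(t)$ is a continuous function of $\bar p(t)$. Also, $\bar p_3-\bar p_1=1$, so constants are linear functions of $\bar p$. By Lemma 4, $b(t)$ is uniformly approximated by a finite sum $\sum_lb_l\,\sigma(\alpha_l^\top\bar p(t))$.

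Let $\hat p\in\mathbb R^3$ be the vector of group means. Remove the external input, and add to the loss

$$\sum_lK\,\ell\big(\alpha_l^\top\hat p-b_l^\top(u,v)/K\big),\qquad N=K^4, \tag{11}$$

where $K$ is a large integer. On the ball under consideration, $\|\hat p-\bar p\|\le R'/K^2$. Therefore:

- the gradient of (11) in $(u,v)$ is $-\sum_lb_l\,\sigma(\alpha_l^\top\bar p(t))+O(1/K)$;
- its gradient in the clock neurons has norm $O(K/\sqrt N)=O(1/K)$ everywhere;
- its curvature matrix, which bounds its Hessian, has norm $O(1/K)$.

For large $K$, (11) reproduces the input with arbitrarily small error in $\|\cdot\|_{R'}$, uniformly in $t$. The curvature bound is preserved.

*Step 4: obtaining a data set.* Besides $\frac\mu2\|w\|^2$ and logistic terms without offsets, the loss contains terms $\frac\kappa2w_i^2$ with $\kappa>0$ and terms $cw_i$, all in auxiliary coordinates. Replace them, respectively, by

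$$\Gamma\ell\big(\sqrt{2\kappa/\Gamma}\,w_i\big)+\Gamma\ell\big(-\sqrt{2\kappa/\Gamma}\,w_i\big)\qquad\text{and}\qquad\Gamma\ell(2cw_i/\Gamma).$$

As the integer $\Gamma$ grows, the gradients converge in $C^1$ on bounded sets. The curvatures are $\kappa$ and $c^2/\Gamma$. So all requirements still hold for large $\Gamma$, and Lemma 6 applies.

The loss now has the form

$$L_4(w)=\frac\mu2\|w\|^2+\sum_j\frac{n_j}Q\,\ell(a_j^\top w),$$

with positive integers $n_j$ and $Q$. Put $n=\sum_jn_j$ and $s=\sqrt{Q/n}$. Form a data set with $n_j$ samples whose signed feature vector is $a_j/s$. Its loss (1) equals $s^2L_4(w/s)$ and has the same curvature matrix, so the data set is admissible. With regularization $s\lambda(t)$, its trajectories are those of $L_4$ multiplied by $s$. Take $w^{\rm in}=s\bar w(0)$ and $w^{\rm out}=s\bar w(T)$. ∎

We can now state the main results.

**Theorem 8.** *For every admissible data set and every $t\ge0$, we have $\operatorname{Lip}(\Phi_t)\le e^{\rho t}$. The bound is exact even for constant $\lambda$:*

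$$\sup\operatorname{Lip}(\Phi_t)=e^{\rho t},$$

*where the supremum is over admissible data sets and constants $\lambda>0$.*

*Proof.* The difference $\Delta$ of two trajectories obeys

$$\dot\Delta=-(I-D+DH)\Delta. \tag{12}$$

Here $H$ is the average of $\nabla^2L$ over the connecting segment. The matrix $D$ is diagonal, and its entries are difference quotients of $S_\lambda$, so they lie in $[0,1]$. Since $\Delta^\top\dot\Delta$ is affine in $D$, it is largest at a $0$–$1$ matrix. By (5), $\Delta^\top\dot\Delta\le\rho\|\Delta\|^2$, which proves the upper bound.

Let $t>0$ and $\rho'<\rho$. Lemma 5 gives a switched model whose time-$t$ map is linear with norm greater than $e^{\rho't}$. Apply Lemma 7 with $T=t$, $\epsilon=0$ and small $\eta$. Then let $\rho'\uparrow\rho$. ∎

For constant $\lambda$, each trajectory converges to a minimizer $\Phi_\infty(w(0))$ [2]. If $\mu=0$, the minimizer need not be unique, and the amplified perturbation can survive in the answer.

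**Theorem 9.** *Let $\mu=0$ and let $\lambda$ be constant. If $\beta\le4$, then $\Phi_\infty$ is $1$-Lipschitz for every admissible data set. If $\beta>4$, the supremum of $\operatorname{Lip}(\Phi_\infty)$ over admissible data sets and $\lambda>0$ is infinite.*

*Proof.* The first claim follows from Theorem 8. For the second, we store the perturbation in the difference between the weights of two identical features. Fix $G>0$.

Take the terms of Lemma 5 with $\hat\rho>0$. Add a coordinate $x_*$ with $D_{**}=\tilde D_{**}=1$ at all times, and the term $\frac\theta2(z^\top x-x_*)^2$. Choose $\theta>0$ so small that (6) survives duplication of this coordinate.

Amplify for a long time, and then run only the new term for one time unit with $D=I$. This last phase sets $x_*$ to $\frac12(1-e^{-2\theta})$ times the value of $z^\top x$ at its start. We may therefore assume that the trajectories from $0$ and $(z,0)$ have values of $x_*(T)$ differing by more than $G+5$.

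Apply the construction of Lemma 7 with $\epsilon=0$, $R=1$ and $\eta=\frac12$, making three changes. We work before the final rescaling, which preserves Lipschitz constants.

1. Periodicity is not needed, so take $\bar u_*=B+B_2e^{T-t}$ in (10). Here $B_2\ge R'+2$ exceeds the uniform bound on $|\tilde h_*|$ by at least one. Choose $\lambda\ge\max(B,B_2e^T)$. Up to an error smaller than one, $\nabla_*L=B_2e^{T-t}+\tilde h_*-\lambda$. Hence $|\nabla_*L|\le\lambda$ along both trajectories on $[0,T]$.

2. Let $C\ge B+B_2+R'+2$ be a global bound on $\lambda+|\nabla_*L|$ for the terms constructed so far. Since $\sigma$ is bounded, $C$ can be chosen before $K$. Add to (11) the term $K\ell(\alpha^\top\hat p-5Cu_*/K)$. Choose $\alpha$ so that $\alpha^\top\bar p(t)$ is a large multiple of $e^{-\kappa_2(T+1/(2\lambda))}-e^{-\kappa_2t}$. The gradient of the new term is then negligible on $[0,T]$, while $\alpha^\top\bar p(t)\ge2$ for $t\ge T_1:=T+1/\lambda$.

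3. Duplicate feature $*$, and start the new weight $u_\circ$ at zero.

The two copies share one partial derivative. By the first change, $u_\circ=0$ on $[0,T]$, so the duplication does not affect this interval. The gap $u_*-u_\circ$ moves at speed at most $2\lambda$, by (2). At time $T_1$ it thus lies in $[0,C]$, and it differs by more than $G$ between the two trajectories.

Put $U=\nabla_*L+\lambda$. The new term has a negative partial derivative in $u_*$, so $U\le C$ always. Consequently $\dot u_\circ\ge-C$ and $u_\circ(T_1)\ge-C$.

Each clock neuron starts on its reference and obeys a stable scalar equation. The forcing from (11) is globally $O(1/K)$, and the error from Step 4 is uniformly small near the bounded reference curve. For large $K$ and $\Gamma$, the clocks therefore stay saturated, and $\alpha^\top\hat p(t)\ge1$ for all $t\ge T_1$.

Now let $t\ge T_1$, and suppose that the gap lies in $[0,C]$ and $u_\circ\ge-C$.

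- If $u_\circ>C$, then $u_\circ>U$.
- If $|u_\circ|\le C$, the argument of the new term is at least $1-15C^2/K\ge0$. Hence $U\le C-\frac52C<u_\circ$.

In both cases the two copies are strictly saturated, so $\dot u_*=\dot u_\circ=-U$. In the second case $u_\circ$ increases. The assumed conditions therefore persist, and the gap is constant after $T_1$.

The two limits are thus more than $G/\sqrt2$ apart, while the initial values are at distance one. ∎

The last theorem shows that any smooth dynamics can appear once the threshold is crossed.

**Theorem 10.** *Suppose that $\sqrt\beta-\sqrt\mu>2$. Let $g:\mathbb R^k\to\mathbb R^k$ be any $C^1$ map, and let $R,\eta>0$. For every sufficiently large $T$ and every $\epsilon\in(0,1)$, there are an admissible data set and $\lambda_0>0$ such that the period map of (3) satisfies*

$$\|\Phi_T-(g,0)\|_R\le\eta.$$

*Here $(g,0)$ is the map $(\xi,\zeta)\mapsto(g(\xi),0)$. The coordinates $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{d-k}$ are obtained from $w$ by a translation, an orthogonal map and a scaling.*

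*Proof.* Take $2k$ independent copies of the terms of Lemma 5, with $\hat\rho>0$. Let $\xi\in\mathbb R^k$ collect the $z$-components of the first $k$ copies, and let $\xi'$ collect those of the others. Let $P$ and $P'$ be the orthogonal projections onto these two subspaces.

Fix $G>0$ and a long duration $t$. In one copy, apply $e^{t_1A}$, and then use $D=0$ for the remaining time $t-t_1$, where $\hat\rho t_1-(t-t_1)=\ln G$. As $t\to\infty$, the resulting map tends to $Gzz^\top$. Using $D=0$ throughout gives a map that tends to zero. Hence schedules of any sufficiently long duration approximate $GP$ and $GP'$ to any prescribed accuracy.

By Lemma 4, choose sums of sigmoids $g_1$ and $g_2$, approximating $g$ and the identity, such that $\|g_2\circ g_1-g\|_R\le\eta/4$. Writing $g_1(\xi)=\sum_lb_l\,\sigma(\alpha_l^\top\xi+c_l)$, add the terms

$$\gamma\,\ell\big(\alpha_l^\top\xi+c_l-b_l^\top\xi'\big).$$

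Add the corresponding terms for $g_2$, with $\xi$ and $\xi'$ exchanged. For a small rational $\gamma>0$, condition (6) still holds.

Let $W_1$ be the time-$\tau$ map with $D=I$ and only the terms for $g_1$ present. Define $W_2$ likewise for $g_2$. On $\{\xi'=0\}$, the first of these vector fields has $\dot\xi'=\gamma g_1(\xi)$. So the $\xi'$-component of $W_1\circ P$ is $\tau\gamma g_1(\xi)+O(\tau^2)$, in $C^1$ on bounded sets. The same holds for $W_2\circ P'$ with the roles exchanged. As $\tau\to0$, it follows that

$$\frac P{\tau\gamma}\circ W_2\circ\frac{P'}{\tau\gamma}\circ W_1\circ P\ \longrightarrow\ (g_2\circ g_1,0)$$

in $\|\cdot\|_R$.

Fix a small $\tau$, and approximate the three linear factors by schedules. For every sufficiently large $T$, this gives a switched model whose time-$T$ map is within $\eta/2$ of $(g,0)$. Apply Lemma 7 with accuracy $\eta/4$. The auxiliary coordinates contribute at most $(R+1)e^{-mT}$, which is below $\eta/4$ for large $T$. ∎

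## IV. Examples

### A. Many stable responses

If $\mu>0$ and $\sqrt\beta-\sqrt\mu<2$, then $\rho<0$ and the period map is a contraction. All trajectories of (3) approach one periodic response.

Above the threshold, fix an integer $M$. Take $k=1$, $R=M+1$, and a smooth $g$ that equals $j$ near each $j=1,\dots,M$. For small $\eta$, the period map in Theorem 10 contracts a small ball about each point $(j,0)$ into itself. One data set and one sweep then have at least $M$ exponentially stable periodic responses.

### B. Chaos on an open set

Identify $\mathbb R^2$ with $\mathbb C$. Take $R=2$ and a smooth $g$ with $g(\xi)=\xi^2/|\xi|^2$ for $|\xi|\ge\frac14$. For small $\eta$, the period map sends the closure of

$$\mathcal U=\{\tfrac12<|\xi|<\tfrac32,\ \|\zeta\|<\tfrac12\}$$

into $\mathcal U$. Use the coordinates $\vartheta=\arg\xi$, lifted to $\mathbb R$, and $\varrho=(|\xi|-1,\zeta)$. The map becomes

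$$(\vartheta,\varrho)\mapsto(2\vartheta,0)+e(\vartheta,\varrho),$$

where $e$ is $2\pi$-periodic in $\vartheta$. For small $\eta$, its supremum norm and Lipschitz constant are at most $1/10$.

If two points satisfy $\|\Delta\varrho\|\le|\Delta\vartheta|$, so do their images, and $|\Delta\vartheta|$ is multiplied by a factor in $[1.8,2.2]$. A small angular difference thus grows geometrically until it lies in $[1,2.2]$. At that time the points are more than $0.4$ apart in the coordinates $(\xi,\zeta)$. Hence every trajectory starting in $\mathcal U$ is exponentially unstable.

Moreover, let $\vartheta_j$ be the lifted angle after $j$ periods. Then $\Theta=\lim_j2^{-j}\vartheta_j$ converges uniformly. It defines a continuous map of $\overline{\mathcal U}$ onto the circle with $\Theta\circ\Phi_T=2\Theta$. The period map therefore has topological entropy at least $\ln2$. This happens for arbitrarily small $\epsilon>0$, although for $\mu>0$ the minimizer of (1) is unique and varies periodically.

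### C. Comparison with least squares

For a quadratic loss, $H$ in (12) is constant, and

$$\frac d{dt}\,\frac12\Delta^\top(I+H)\Delta=-\Delta^\top\big(I-D+H+HDH\big)\Delta\le0.$$

This recovers the known stability of the quadratic case [5], [7]: the amplification never exceeds $\sqrt{1+\beta}$. The instabilities above thus require the varying curvature of the logistic loss. They also require the projection, since the subgradient flow of (1) is nonexpansive for every $\beta$.

### D. Choice of the inner step

Consider the general dynamics $\dot w=-w+\operatorname{prox}_{\gamma\psi}(w-\gamma\nabla L(w))$, with $\psi$ closed, proper and convex. If an input difference $v$ of the proximal map produces an output difference $e\ne0$, firm nonexpansiveness gives $e=Dv$ with $D=ee^\top/(e^\top v)$ and $0\preceq D\preceq I$. Such matrices are convex combinations of orthogonal projections, so the upper bound of Theorem 8 applies with $(\gamma\mu,\gamma\beta)$ in place of $(\mu,\beta)$.

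For $\mu>0$, contraction is therefore guaranteed exactly when

$$\gamma<\frac4{(\sqrt\beta-\sqrt\mu)^2},$$

compared with $\gamma<2/\beta$ in [4], [5]. Minimizing (4) gives the optimal step $\gamma=4/(\beta+\mu)$ and the contraction rate $4\beta\mu/(\beta+\mu)^2$. The best rate from the earlier bound is $2\mu/(\beta+\mu)$.

## V. Conclusion

This paper determined the worst-case dependence of the projection neural network on its initial value. Up to the threshold $\sqrt\beta-\sqrt\mu=2$, trajectories never move apart. Above it, they can separate at exactly the rate (4), and a sinusoidal regularization parameter can produce chaos. For the original network, multiplying $X$ and $\lambda$ by a common factor so that $\|X\|_2^2\le16n$ removes these effects and only rescales the minimizers.

The lower bounds are worst-case results. Their data sets may have very many features and samples, and we make no claim about typical data. It remains open how the threshold depends on a fixed number of features, and how few features suffice for chaos.
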